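# The exact asymptotic constant in the field of values bound on ideal GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K$ be a compact convex set with nonempty interior that does not contain the origin, and let $\gamma$ be its asymptotic convergence factor. Known results place the supremum of the $k$th ideal GMRES approximation, over all matrices with field of values in $K$, between $\gamma^k$ and $(2+o(1))\gamma^k$. We prove that it equals $(C(K)+o(1))\gamma^k$ as $k\to\infty$, and that the same holds for worst-case GMRES. Here $\log C(K)$ is an explicit entropy integral over the chords of $K$, and $1<C(K)<2$. For a fixed Hilbert space operator and a fixed initial residual, the sharp asymptotic constant is $\sqrt{C(K)}$.

## 1. Introduction

When the GMRES method [21] is applied to a nonsingular system $Ax=b$ with initial residual $r_0$, its residuals satisfy
$$
\frac{\|r_k\|}{\|r_0\|}\le \max_{\|v\|=1}\min_{p\in\pi_k}\|p(A)v\|\le \min_{p\in\pi_k}\|p(A)\|. \tag{1.1}
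$$
The norm is Euclidean, and $\pi_k$ consists of the complex polynomials of degree at most $k$ with $p(0)=1$. The middle term is the *worst-case GMRES residual norm*, and the last one is the *ideal GMRES approximation*. We study what the field of values $\mathcal F(A)\equiv\{\langle Av,v\rangle:\|v\|=1\}$ can tell about them.

Liesen and Tichý [18] showed that the field of values bounds of Elman [13], Starke [22], and Eiermann and Ernst [12] are valid for ideal GMRES. They compared these with two bounds that carry a constant in front of the convergence factor. The first is due to Beckermann, Goreinov and Tyrtyshnikov [4, 6]. Let $\nu(A)$ and $r(A)$ be the smallest and largest modulus in $\mathcal F(A)$. If $\nu(A)/r(A)=\cos\beta$ with $0<\beta<\pi/2$, then
$$
\min_{p\in\pi_k}\|p(A)\|\le(2+\rho_\beta)\rho_\beta^k,\qquad \rho_\beta\equiv2\sin\frac{\beta}{4-2\beta/\pi}. \tag{1.2}
$$
The second applies when $\mathcal F(A)$ lies in a disk with center $c$ and radius $\delta<|c|$:
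$$
\min_{p\in\pi_k}\|p(A)\|\le\|(I-A/c)^k\|\le 2\,|\delta/c|^k. \tag{1.3}
$$
For the Jordan block used as an illustration in [18], the bound (1.3) is too large by about the factor $2$. This suggests a question: *which constant is really needed?*

Throughout, $K\subset\mathbb C\setminus\{0\}$ is compact and convex with nonempty interior. Let $\Phi$ map the exterior of $K$ conformally onto the exterior of the unit disk, with $\Phi(\infty)=\infty$, and put $\gamma\equiv1/|\Phi(0)|$. Denote by $E_k^{\rm wc}(K)$ and $E_k(K)$ the suprema of the last two terms in (1.1) over all square matrices, of any order, with $\mathcal F(A)\subseteq K$. It is known that
$$
\gamma^k\le E_k^{\rm wc}(K)\le E_k(K)\le\frac{2\gamma^k}{1-\gamma^{k+1}}.
$$
The lower bound comes from normal matrices. The upper bound is Beckermann's estimate by Faber polynomials [4]; see also [5]. Crouzeix's conjecture, recently proved by Jin [15] and by Lorist and Schwenninger [19], gives $E_k(K)\le2\min_{p\in\pi_k}\max_K|p|$. The right hand side is at least $2\gamma^k$, so the asymptotic gap between the constants $1$ and $2$ remains.

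Our goal is to close this gap. We show that
$$
\lim_{k\to\infty}\gamma^{-k}E_k^{\rm wc}(K)=\lim_{k\to\infty}\gamma^{-k}E_k(K)=C(K),
$$
with no smoothness assumption on $\partial K$. To describe the constant, choose a point of $\partial K$ according to harmonic measure seen from the origin, and draw a line through it in a uniformly distributed direction. The line cuts a chord from $K$. Then $\log C(K)$ is the conditional entropy of the chosen endpoint, given the chord.

The extremal matrices depend on $k$. If instead one operator and one initial residual are kept fixed, the sharp constant drops to $\sqrt{C(K)}$. This is a GMRES counterpart, for general $K$, of Crabb's theorem [9] that $\lim\|T^kv\|\le\sqrt2\,\|v\|$ when $r(T)\le1$. Both results are asymptotic, and we do not estimate the speed of convergence.

The proofs use the pencil $A+\zeta A^H$ to pass to polynomials in two variables. The closest earlier result we know is due to Agler, Lykova and Young [1]. For an ellipse $K$, they express the supremum of $\|p(A)\|$ through an extension problem on the symmetrized bidisk. The balance between the two ends of a chord resembles the balance between the two sides of an arc in the scalar theory of Widom [23] and Alpan [2]. Other borrowed tools are credited where they occur.

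Section 2 defines $C(K)$. Section 3 contains the lower bounds, and Section 4 the upper bounds and the main theorems. In Section 5 we return to (1.2) and (1.3).

## 2. The constant $C(K)$

Let $\Gamma\equiv\partial K$, oriented counterclockwise. Let $\kappa(\sigma)\in[0,\pi)$ be the jump of the tangent angle at $\sigma\in\Gamma$. The points with $\kappa(\sigma)>0$ are the *corners*. Since $\sum_\sigma\kappa(\sigma)\le2\pi$, there are at most countably many.

The map $\Phi$ extends to a homeomorphism from $\Gamma$ onto the unit circle $\mathbb T$. The harmonic measure of the exterior of $K$ at the origin is
$$
d\omega(\sigma)=\frac{|\Phi(0)|^2-1}{|\Phi(\sigma)-\Phi(0)|^2}\,\frac{|d\Phi(\sigma)|}{2\pi}=\omega'(\sigma)\,|d\sigma| .
$$
By the theorem of F. and M. Riesz, $\omega$ and arc length are mutually absolutely continuous. Let $\ell$ be normalized arc length on $\mathbb T$, and put
$$
X\equiv\Gamma\times\mathbb T,\qquad P\equiv\omega\times\ell .
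$$

A point $(\sigma,\zeta)\in X$ determines the line $\{z: z+\zeta\bar z=\sigma+\zeta\bar\sigma\}$. It passes through $\sigma$ in the direction $e^{i\vartheta}$, where $\zeta=-e^{2i\vartheta}$. Let $X_0\subset X$ be the open set on which this line meets the interior of $K$. If $\sigma$ is not a corner, only one $\zeta$ is excluded, so $P(X_0)=1$.

For $(\sigma,\zeta)\in X_0$ the line meets $\Gamma$ in exactly one further point $\tau=\tau(\sigma,\zeta)$. The map $\iota(\sigma,\zeta)\equiv(\tau,\zeta)$ is a continuous involution of $X_0$. We write
$$
\tilde f\equiv f\circ\iota,\qquad U\equiv\Phi(\sigma),\qquad V\equiv\tilde U=\Phi(\tau).
$$
Let $\alpha_\sigma,\alpha_\tau\in(0,\pi)$ be the angles between the chord and $\Gamma$ at $\sigma$ and $\tau$. In the coordinates $(\sigma,\tau)$ we have
$$
dP=\omega'(\sigma)\,\frac{\sin\alpha_\tau}{\pi|\tau-\sigma|}\,|d\sigma|\,|d\tau| .
$$
Hence $\iota$ preserves null sets, and for $f\ge0$,
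$$
\int\tilde f\,dP=\int f\varrho\,dP,\qquad \varrho\equiv\frac{\omega'(\tau)\sin\alpha_\sigma}{\omega'(\sigma)\sin\alpha_\tau}. \tag{2.1}
$$
We define
$$
C(K)\equiv\exp\int_X\log(1+\varrho)\,dP, \tag{2.2}
$$
and abbreviate $C=C(K)$. Given the chord, the probability that its end $\sigma$ was chosen is $1/(1+\varrho)$. This explains the description in the introduction.

**Lemma 2.1.** *We have $1<C<2$.*

*Proof.* Since $\varrho>0$ almost everywhere and $\int\varrho\,dP=1$, Jensen's inequality gives $1<C\le2$, with equality only if $\varrho=1$ almost everywhere. Suppose this is the case.

Let $F_1$ be the polynomial part of $\Phi$ at infinity. If $\sigma$ is not a corner, the formula of Kővari and Pommerenke (see [5, Section 2]) states that
$$
F_1(\sigma)-\Phi(\sigma)=\int\Phi(\tau(\sigma,\zeta))\,d\ell(\zeta).
$$
Thus $\psi\equiv\Phi\,(F_1-\Phi)$, which is holomorphic outside $K$ including infinity, satisfies $|\psi|\le1$. Integrating the formula with respect to $\omega$ and using $\varrho=1$, we get
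$$
F_1(0)-\Phi(0)=\int V\,dP=\int U\,dP=1/\overline{\Phi(0)}.
$$
So $|\psi(0)|=1$, and $\psi$ is a unimodular constant. Then the nonconstant affine map $F_1=\Phi+\psi/\Phi$ sends $\Gamma$ into a line segment, which is impossible. $\square$

**Lemma 2.2.** *If $a\ge0$ and $a+\tilde a\in L^1(P)$, then*
$$
C\exp\int\log a\,dP\le\int(a+\tilde a)\,dP. \tag{2.3}
$$
*For every $\varepsilon>0$ there is a continuous $a:X\to(0,1)$ with $a+\tilde a=1$ on $X_0$ and $\exp\int\log a\,dP>1/C-\varepsilon$.*

*Proof.* Inequality (2.3) follows from (2.1) and Jensen's inequality applied to $a(1+\varrho)$.

For the second claim take $a=1/(1+e^u)$, where $u$ is real and continuous, has compact support in $X_0$, and satisfies $\tilde u=-u$. We must make $\int\log(1+e^u)\,dP$ close to $\log C$. The function $\log\varrho$ changes sign under $\iota$ and gives exactly this value. Truncate it at $\pm N$. For large $N$ this changes the integral little, by dominated convergence. Then approximate the truncation, boundedly and almost everywhere, by continuous functions $u$ with compact support in $X_0$. Finally replace $u$ by $(u-\tilde u)/2$. $\square$

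## 3. Proof of the lower bounds

Put $s\equiv\sigma+\zeta\bar\sigma$, and let $\mathcal A\subset C(X)$ be the algebra of polynomials in $s$ and $\zeta$. Every $f\in\mathcal A$ satisfies $\tilde f=f$. We consider the affine subspaces
$$
\mathcal A_k\equiv\{p(s)+\zeta g:\ p\in\pi_k,\ g\in\mathcal A\}.
$$
For fixed $\sigma$, the function $p(s)+\zeta g$ is a polynomial in $\zeta$ with constant term $p(\sigma)$.

We first build operators from measures on $X$. The compression used here is a standard device for quotients of uniform algebras; see [8].

**Lemma 3.1.** *For every probability measure $m$ on $X$ there are a bounded Hilbert space operator $A$ with $\mathcal F(A)\subseteq K$ and a vector $v$ with $\|v\|\le1$ such that*
$$
\min_{p\in\pi_k}\|p(A)v\|=\inf_{f\in\mathcal A_k}\|f\|_{L^2(m)}\quad\text{for all }k.
$$

*Proof.* Let $\mathcal M$ be the closure of $\mathcal A$ in $L^2(m)$, and let $Q$ be the orthogonal projection onto $\mathcal H\equiv\mathcal M\ominus\zeta\mathcal M$. Define $Af\equiv Q(sf)$ on $\mathcal H$, and $v\equiv Q1$. Multiplication by $s$ preserves $\mathcal M$ and $\zeta\mathcal M$, so $p(A)v=Q\,p(s)$. The norm of this vector is the distance from $p(s)$ to $\zeta\mathcal A$, which proves the equality.

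Now take a unit vector $f\in\mathcal H$. Put $dm_f=|f|^2dm$ and $z=\langle Af,f\rangle=\int s\,dm_f$. Since $f\perp\zeta\mathcal M$,
$$
\int\zeta^j\,dm_f=\int s\zeta^j\,dm_f=0,\qquad j\ge1 .
$$
Conjugation and the identity $s\bar\zeta=\bar s$ determine these integrals for negative $j$ as well. We obtain
$$
\int\chi(\zeta)\,dm_f=\int\chi\,d\ell,\qquad \int s\,\chi(\zeta)\,dm_f=\int(z+\zeta\bar z)\chi(\zeta)\,d\ell,
$$
first for trigonometric polynomials $\chi$ and then for all $\chi\in C(\mathbb T)$.

Let $\chi\ge0$ have integral one, and let its support shrink to a point $\zeta_0$. The averages $\int\sigma\chi(\zeta)\,dm_f$ lie in $K$, and any limit point $y$ of them satisfies $y+\zeta_0\bar y=z+\zeta_0\bar z$. Thus every line through $z$ meets $K$. As $K$ is compact and convex, $z\in K$. $\square$

When a line turns counterclockwise about $\sigma$, the other end of the chord also moves counterclockwise. This has the following consequence.

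**Lemma 3.2.** *Let $g_k\in\mathcal A$ be bounded in $L^2(P)$, and let $j$ and $n\ge1$ be integers. Then $U^{jk}V^{nk}g_k\to0$ weakly in $L^2(P)$. In particular, $(V/U)^{nk}\to0$ weak-star in $L^\infty(P)$ for every integer $n\neq0$.*

*Proof.* Let $\Pi$ be the orthogonal projection onto the nonpositive powers of $\zeta$. For $\chi\in L^2(P)$,
$$
\Big|\int U^{jk}V^{nk}g_k\chi\,dP\Big|\le\|g_k\|_{L^2(P)}\,\|\Pi(V^{nk}\chi)\|_{L^2(P)} .
$$
By dominated convergence it suffices to fix a point $\sigma$ that is not a corner, and to show that $\Pi(V^k\chi)\to0$ in $L^2(\ell)$ for $\chi\in L^2(\ell)$.

Write $\zeta=e^{it}$ and $V=e^{i\phi(t)}$, where $t$ runs through an open interval of length $2\pi$. The function $\phi$ is continuous and strictly increasing. Its inverse is $\phi\mapsto\pi+2\arg(\Phi^{-1}(e^{i\phi})-\sigma)$, which is locally absolutely continuous. The set where $\phi'=0$ has a null image under $\phi$, and is therefore itself null. So $0<\phi'<\infty$ almost everywhere.

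Let $u_k\equiv V^k\chi$, viewed as a periodic function of $t$. Let $\lambda_k$ be the measure on $\mathbb R$ with mass $|\hat u_k(l)|^2$ at $l/k$, for $l\in\mathbb Z$. For real $y$,
$$
\int e^{ixy}\,d\lambda_k(x)=\frac1{2\pi}\int u_k(t+y/k)\,\overline{u_k(t)}\,dt\ \longrightarrow\ \frac1{2\pi}\int e^{iy\phi'(t)}|\chi|^2\,dt .
$$
By Lévy's continuity theorem, $\lambda_k$ converges weakly to the image of $|\chi|^2\ell$ under $\phi'$. This limit gives no mass to the closed set $(-\infty,0]$. Hence $\|\Pi u_k\|^2=\lambda_k((-\infty,0])\to0$.

The last assertion follows by taking $g_k=1$ and by conjugation. $\square$

**Lemma 3.3.** *For every sequence $f_k\in\mathcal A_k$,*
$$
\liminf_{k\to\infty}\gamma^{-k}\|f_k\|_{L^2(P)}\ge\sqrt C,\qquad \liminf_{k\to\infty}\gamma^{-k}\|f_k\|_\infty\ge C .
$$

*Proof.* Put $g_k\equiv\Phi(0)^kf_k$. For either norm, suppose that $\|g_k\|\to c<\infty$ along a subsequence. Since $\tilde g_k=g_k$, this subsequence is bounded in $L^2((1+\varrho)P)$ by (2.1). On this space $f\mapsto\tilde f$ is unitary. After passing to a further subsequence,
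$$
U^{-k}g_k\to G,\qquad V^{-k}g_k\to\tilde G
$$
weakly in that space, and hence weakly in $L^2(P)$.

For almost every $\sigma$, the function $G(\sigma,\cdot)$ belongs to the Hardy space $H^2$ of the disk. Its constant term $h(\sigma)$ is the weak limit in $L^2(\omega)$ of the functions $\Phi(0)^k\Phi^{-k}p_k$, where $p_k\in\pi_k$ is the constant term of $f_k$. These functions are holomorphic outside $K$, including infinity, and equal $1$ at the origin. So $h$ belongs to $H^2$ in the variable $1/\Phi$, and $h(0)=1$. Jensen's inequality for $H^2$ functions, used twice, gives
$$
0\le\int\log|h|\,d\omega\le\int\log|G|\,dP. \tag{3.1}
$$

Consider first the $L^2(P)$ norm. By Lemma 3.2, $U^kG$ and $V^k\tilde G$ are asymptotically orthogonal, so
$$
0\le\lim\|g_k-U^kG-V^k\tilde G\|^2=c^2-\|G\|^2-\|\tilde G\|^2 .
$$
Now (3.1) and (2.3) with $a=|G|^2$ give $C\le c^2$.

For the maximum norm, put $Z_k\equiv(V/U)^k$. The weak-star limit of
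$$
Z_k^nU^{-k}g_k=U^{-(n+1)k}V^{nk}g_k
$$
is $G$ for $n=0$ and $\tilde G$ for $n=-1$. It is zero for $n\ge1$ by Lemma 3.2. It is also zero for $n\le-2$, by the same lemma after composition with $\iota$.

Let $\mathcal K_N(w)=\sum_{|n|<N}(1-|n|/N)w^n$ be the Fejér kernel, which is nonnegative on $\mathbb T$. For $w\in\mathbb T$,
$$
|\mathcal K_N(wZ_k)\,U^{-k}g_k|\le\|g_k\|_\infty\,\mathcal K_N(wZ_k).
$$
Passing to weak-star limits gives $|G+(1-1/N)\bar w\tilde G|\le c$ almost everywhere. Let $N\to\infty$, and let $w$ run through a countable dense set. Then $|G|+|\tilde G|\le c$ almost everywhere. Now (3.1) and (2.3) with $a=|G|$ give $C\le c$. $\square$

## 4. Proof of the upper bounds and the main results

In the next three lemmas, $A$ is a matrix with $\mathcal F(A)\subset\operatorname{int}K$. For $|\zeta|<1$, the map $z\mapsto z_\zeta\equiv z+\zeta\bar z$ is real linear, invertible and orientation preserving. It sends $K$ to a convex set $K_\zeta$, and it sends $\mathcal F(A)$ to the field of values of $A_\zeta\equiv A+\zeta A^H$. For $g\in C(\Gamma)$ we can therefore define the holomorphic matrix function
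$$
S[g](\zeta)\equiv\frac1{2\pi i}\int_\Gamma g(\sigma)(\sigma_\zeta I-A_\zeta)^{-1}\,d\sigma_\zeta=\sum_{j\ge0}S_j[g]\,\zeta^j,\qquad|\zeta|<1 .
$$

We also associate with $A$ a matrix-valued measure $M$ on $X_0$. For $\zeta=e^{2i\theta}$ with $0\le\theta<\pi$, write $e^{-i\theta}A=B+iD$ with Hermitian $B$ and $D$. Let $B=\sum_\lambda\lambda Q_\lambda$ be the spectral decomposition. Each line $\operatorname{Re}(e^{-i\theta}z)=\lambda$ meets the interior of $K$. Let $\sigma_\lambda^+$ and $\sigma_\lambda^-$ be its points on $\Gamma$, ordered by $\operatorname{Im}(e^{-i\theta}z)$, and set
$$
\int f\,dM\equiv\int_{\mathbb T}\sum_\lambda f(\sigma_\lambda^+,\zeta)\,Q_\lambda\,d\ell(\zeta).
$$
For a unit vector $v$, the measure $\langle Mv,v\rangle$ is a probability measure, and the Cauchy–Schwarz inequality gives
$$
\Big\|\Big(\int f\,dM\Big)v\Big\|^2\le\int|f|^2\,d\langle Mv,v\rangle. \tag{4.1}
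$$

**Lemma 4.1.** *For $g\in C(\Gamma)$ and $j\ge0$, with the Kronecker symbol $\delta_{j0}$,*
$$
\int\zeta^j\big(g(\sigma)+g(\tau)\big)\,dM=\delta_{j0}\,S_0[g]+S_j[\bar g]^H .
$$

*Proof.* Both sides are linear in $g$, so we may assume that $g$ is real. The matrix $Y(\zeta)\equiv S[g](\zeta)+S[g](\zeta)^H$ is the integral of $g$ against the double layer kernel of $A_\zeta$ on $\partial K_\zeta$. As observed in [11], this kernel is positive semidefinite, since $\mathcal F(A_\zeta)\subset K_\zeta$, and it has total integral $2I$. Hence $\|Y(\zeta)\|\le2\|g\|_\infty$. Moreover,
$$
\int\zeta^jY(r\zeta)\,d\ell(\zeta)=\delta_{j0}S_0[g]+r^jS_j[g]^H,\qquad0<r<1 .
$$
It therefore suffices to prove, for each $\zeta=e^{2i\theta}$, that
$$
\lim_{r\to1}Y(r\zeta)=\sum_\lambda\big(g(\sigma_\lambda^+)+g(\sigma_\lambda^-)\big)Q_\lambda. \tag{4.2}
$$

Use the coordinates $e^{-i\theta}z=x+iy$, and put $\epsilon=(1-r)/(1+r)$. Up to the common factor $(1+r)e^{i\theta}$, the point $z_{r\zeta}$ is $L_\epsilon z\equiv x+i\epsilon y$, and the matrix $A_{r\zeta}$ is $B+i\epsilon D$. By Rellich's theorem [16, Theorem II.6.1],
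$$
B+tD=\sum_l\lambda_l(t)R_l(t),
$$
with eigenvalues $\lambda_l$ and projections $R_l$ that are holomorphic near $t=0$. The $R_l(0)$ are Hermitian, and those with $\lambda_l(0)=\lambda$ add up to $Q_\lambda$. Thus
$$
S[g](r\zeta)=\sum_lc_l\,R_l(i\epsilon),\qquad c_l\equiv\frac1{2\pi i}\int_\Gamma\frac{g(\sigma)\,d(L_\epsilon\sigma)}{L_\epsilon\sigma-\lambda_l(i\epsilon)} .
$$

We have $\lambda_l(i\epsilon)=L_\epsilon z_l$ for some $z_l=z_l(\epsilon)\in\mathcal F(A)$. The distance of this point from $L_\epsilon\Gamma$ is therefore at least a constant times $\epsilon$. A convex curve has length at most $2\pi R$ inside any disk of radius $R$, so $c_l=O(\log(1/\epsilon))$. Since $R_l(i\epsilon)=R_l(0)+O(\epsilon)$, we get
$$
Y(r\zeta)=\sum_l2\operatorname{Re}(c_l)\,R_l(0)+o(1).
$$
Finally, $2\operatorname{Re}c_l=\frac1\pi\int_0^{2\pi}g(\sigma(\varphi))\,d\varphi$, where $\sigma(\varphi)$ is the exit point from $K$ of the ray starting at $z_l$ with direction $(\epsilon\cos\varphi,\sin\varphi)$. As $\epsilon\to0$, this point tends to $\sigma^+_{\lambda_l(0)}$ for $0<\varphi<\pi$, and to $\sigma^-_{\lambda_l(0)}$ for $\pi<\varphi<2\pi$. This proves (4.2). $\square$

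The terms $S_j[\bar g]^H$ will be error terms. Asymptotically, only the corners contribute to them.

**Lemma 4.2.** *If $g$ is a Laurent polynomial in $\Phi$ and $j\ge0$, then*
$$
\limsup_{k\to\infty}\ \sup_A\|S_j[\Phi^{-k}g]\|\le2^j\sup_{\sigma\in\Gamma}\kappa(\sigma)|g(\sigma)|,
$$
*where $A$ ranges over all matrices with $\mathcal F(A)\subset\operatorname{int}K$.*

*Proof.* Let $|\zeta|=1/2$. We have $S[\Phi^{-k}g](\zeta)=c(A_\zeta)$, where $c$ is the corresponding scalar Cauchy integral, holomorphic in $\operatorname{int}K_\zeta$. The theorem of Crouzeix and Palencia [10] gives $\|c(A_\zeta)\|\le(1+\sqrt2)\sup|c|$. In view of Cauchy's estimate for $S_j$ and the inequality $1+\sqrt2<\pi$, it suffices to show that
$$
\limsup_{k\to\infty}\ \sup_{|\zeta|=1/2}\ \sup_{\operatorname{int}K_\zeta}|c|\le\frac1\pi\sup_\Gamma\kappa|g|. \tag{4.3}
$$

For $z\in\operatorname{int}K$ and $\vartheta=\arg(\sigma-z)$ we have $\sigma_\zeta-z_\zeta=(\sigma-z)(1+\zeta e^{-2i\vartheta})$. For large $k$, the function $\Phi^{-k}g$ is holomorphic outside $K$ and vanishes at infinity. Its integral against $d\log(\sigma-z)$ is then zero, and the second factor gives
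$$
c(z_\zeta)=\frac1\pi\int_0^{2\pi}(\Phi^{-k}g)(\sigma)\,\chi(\vartheta)\,d\vartheta,\qquad\chi(\vartheta)\equiv\frac{-\zeta}{e^{2i\vartheta}+\zeta}.
$$
The function $\chi$ has period $\pi$, mean zero, and modulus at most one. In particular, $c$ is bounded.

Let $z$ tend to a point $\sigma_0\in\Gamma$ that is not a corner. For the outward directions, which fill an interval of length $\pi$, the point $\sigma$ tends to $\sigma_0$. Their contribution therefore tends to zero, and $c(z_\zeta)$ tends to
$$
\frac1\pi\int_{\Gamma\setminus\{\sigma_0\}}(\Phi^{-k}g)(\sigma)\,\chi(\arg(\sigma-\sigma_0))\,d\arg(\sigma-\sigma_0). \tag{4.4}
$$
The maximum principle for bounded holomorphic functions allows countably many exceptional boundary points. So we only need to bound (4.4).

Let $\Delta$ be the subarc of $\Gamma$ of length $\eta$ centered at $\sigma_0$. The contribution of $\Gamma\setminus\Delta$ has the form $\int\Phi^{-k}\psi\,|d\sigma|$. For fixed $\eta$, the function $\psi\in L^1(\Gamma)$ depends continuously on $(\sigma_0,\zeta)$, and so it stays in a compact set. By the Riemann–Lebesgue lemma in the variable $\Phi(\sigma)$, this contribution tends to zero uniformly.

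The variation of $\arg(\sigma-\sigma_0)$ on the two halves of $\Delta$ is at most the total turning of the tangent along $\Delta$. The contribution of $\Delta$ is thus at most $1/\pi$ times this turning times $\max_\Delta|g|$. By compactness of $\Gamma$, the supremum of this bound over $\sigma_0$ has upper limit at most $\frac1\pi\sup\kappa|g|$ as $\eta\to0$. This proves (4.3). $\square$

We now construct the polynomials. They are weighted Faber polynomials, with weights taken from the half-plane algebra of Helson and Lowdenslager [14]. The idea of damping the weight at corners is due to Miña-Díaz, Rubin and Wennman [20].

**Lemma 4.3.** *Let $a:X\to(0,1]$ be continuous and let $\varepsilon>0$. There are $G\in C(X)$ with $|G|\le a$, polynomials $q_k$ of degree at most $k$, and an index $k_0$ such that*
$$
\lim_{k\to\infty}\gamma^k|q_k(0)|>\exp\Big(\int\log a\,dP\Big)-\varepsilon \tag{4.5}
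$$
*and, for all $k\ge k_0$ and all matrices $A$ with $\mathcal F(A)\subset\operatorname{int}K$,*
$$
\Big\|q_k(A)-\int(U^kG+V^k\tilde G)\,dM\Big\|\le\varepsilon. \tag{4.6}
$$

*Proof.* Let $\mathcal G$ be the algebra spanned by the monomials $U^n\zeta^j$ with $j\ge1$ and $n\in\mathbb Z$, or with $j=0$ and $n\le0$. If $G=\sum_jG_j(\sigma)\zeta^j\in\mathcal G$, then $G_0$ is a polynomial in $1/\Phi$, and $\int G\,dP=G_0(0)$. So integration is multiplicative on $\mathcal G$. The real parts of the elements of $\mathcal G$ include all real trigonometric polynomials in $(U,\zeta)$.

Choose $u\in\mathcal G$ such that $\operatorname{Re}u$ is uniformly close to $\log a$ and strictly below it. A sufficiently long partial sum $G^*$ of the series for $e^u$ satisfies
$$
|G^*|\le a,\qquad|G_0^*(0)|>\exp\Big(\int\log a\,dP\Big)-\varepsilon. \tag{4.7}
$$
Let $N$ be its degree in $\zeta$, and put $\varepsilon'=2^{-N-2}\varepsilon$. Note that $|G_j^*|\le1$ for all $j$.

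Only finitely many corners have $\kappa>\varepsilon'$, and they form an $\omega$-null set. The same construction in the variable $U$ alone therefore gives a polynomial $h$ in $1/\Phi$ with $|h|\le1$ on $\Gamma$, with $|h|\le\varepsilon'/\pi$ at these corners, and with $|h(0)|$ as close to one as we like. We choose it so that $G\equiv hG^*$ still satisfies (4.7). Then $\kappa|G_j|\le\varepsilon'$ on $\Gamma$ for $0\le j\le N$.

Let $q_k$ be the polynomial part of $\Phi^kG_0$ at infinity. By Cauchy's formula, $q_k(A)=S_0[\Phi^kG_0]$ and
$$
q_k(0)-\Phi(0)^kG_0(0)=\frac1{2\pi i}\int_\Gamma\Phi^kG_0\,\frac{d\sigma}\sigma=O(1).
$$
This proves (4.5). Lemma 4.1, applied to each function $\Phi^kG_j$, gives
$$
\int(U^kG+V^k\tilde G)\,dM=q_k(A)+\sum_{j=0}^NS_j[\Phi^{-k}\overline{G_j}]^H .
$$
By Lemma 4.2, the supremum over $A$ of the norm of the last sum has upper limit at most $2^{N+1}\varepsilon'=\varepsilon/2$. This proves (4.6). $\square$

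We now have everything that is needed for the two main results.

**Theorem 4.4.** *Let $K\subset\mathbb C\setminus\{0\}$ be compact and convex with nonempty interior, and let $C(K)\in(1,2)$ be given by (2.2). Then*
$$
\lim_{k\to\infty}\gamma^{-k}E_k^{\rm wc}(K)=\lim_{k\to\infty}\gamma^{-k}E_k(K)=C(K).
$$
*More precisely, the following hold, with terms $o(1)$ that depend only on $K$ and $k$.*

(i) *There are $p_k\in\pi_k$ such that $\|p_k(A)\|\le(C(K)+o(1))\gamma^k$ for all matrices $A$ with $\mathcal F(A)\subseteq K$.*

(ii) *There are matrices $A_k$ of order at most $k+1$ with $\mathcal F(A_k)\subseteq K$, and unit vectors $v_k$, such that $\min_{p\in\pi_k}\|p(A_k)v_k\|\ge(C(K)-o(1))\gamma^k$.*

*Proof.* (i) For small $\varepsilon>0$, take $a$ from Lemma 2.2 and apply Lemma 4.3. On $X_0$ we have $|U^kG+V^k\tilde G|\le a+\tilde a=1$. Hence (4.1) and (4.6) give $\|q_k(A)\|\le1+\varepsilon$ for $k\ge k_0$ and $\mathcal F(A)\subset\operatorname{int}K$.

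This extends to $\mathcal F(A)\subseteq K$ by considering $(1-t)A+tz_*I$, with $z_*\in\operatorname{int}K$, and letting $t\to0$. By (4.5), for all large $k$,
$$
\sup_{\mathcal F(A)\subseteq K}\frac{\|q_k(A)\|}{|q_k(0)|}\le\frac{1+\varepsilon}{1/C-2\varepsilon}\,\gamma^k .
$$
Letting $\varepsilon$ tend to zero sufficiently slowly with $k$ proves (i).

(ii) Let $e_k\equiv\inf_{f\in\mathcal A_k}\|f\|_\infty$. By Lemma 3.3, $\liminf\gamma^{-k}e_k\ge C$. For large $k$, the Hahn–Banach theorem gives a complex measure $\lambda$ on $X$, of total variation one, with $\int f\,d\lambda=e_k$ for all $f\in\mathcal A_k$. Then $\|f\|_{L^2(|\lambda|)}\ge e_k$ for these $f$.

Lemma 3.1 with $m=|\lambda|$ yields $A$ and $v$ with $\|v\|\le1$ and $\min_{p\in\pi_k}\|p(A)v\|\ge e_k$. Let $A_k$ be the compression of $A$ to $\operatorname{span}\{v,Av,\dots,A^kv\}$. Then $\mathcal F(A_k)\subseteq K$, and $p(A_k)v=p(A)v$ for $p\in\pi_k$. Taking $v_k=v/\|v\|$ proves (ii). The two limits follow from (i), (ii) and (1.1). $\square$

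For a fixed matrix, GMRES terminates after finitely many steps. The question about one fixed system is therefore posed for operators.

**Theorem 4.5.** *Let $K$ be as in Theorem 4.4. For every bounded Hilbert space operator $A$ with $\mathcal F(A)\subseteq K$ and every unit vector $v$,*
$$
\limsup_{k\to\infty}\gamma^{-k}\min_{p\in\pi_k}\|p(A)v\|\le\sqrt{C(K)}. \tag{4.8}
$$
*For some such $A$ and $v$, the limit exists and equals $\sqrt{C(K)}$.*

*Proof.* Lemma 3.1 with $m=P$ and Lemma 3.3 give a pair for which the lower limit is at least $\sqrt C$. Normalizing $v$ can only increase it. So it remains to prove (4.8).

Let $B_N$ be the compression of $A$ to $\operatorname{span}\{v,\dots,A^Nv\}$, and let $A_N\equiv(1-1/N)B_N+(z_*/N)I$ with $z_*\in\operatorname{int}K$. Then $q(A_N)v\to q(A)v$ for every polynomial $q$. Let $M_N$ be the measure associated with $A_N$, and transport $\langle M_Nv,v\rangle$ to $X\times X$ by the map $x\mapsto(x,\iota x)$. A subsequence converges weakly to a probability measure $m$, supported on the closure of the graph of $\iota$. If one coordinate of a point in this closure lies in $X_0$, then the other coordinate is its image under $\iota$.

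Choose a $P$-null Borel set $\mathcal N\supseteq X\setminus X_0$ that carries the singular part of the first marginal of $m$. Enlarge it so that $\mathcal N\cap X_0$ is invariant under $\iota$. Then $m=m'+m''$, where $m''$ is carried by $\mathcal N\times\mathcal N$, while $m'$ is carried by the graph of $\iota$ and has an absolutely continuous first marginal.

Let $\varepsilon>0$ be small. By regularity of the measures and Urysohn's lemma, there is a continuous $b:X\to(0,1]$ with
$$
\int\log b\,dP>-\varepsilon,\qquad\int(b(x)+b(y))^2\,dm''(x,y)<\varepsilon .
$$
Take $a$ from Lemma 2.2 and apply Lemma 4.3 to $b\sqrt a$. Using (4.1) and (4.6) for $A_N$ and letting $N\to\infty$, we obtain for $k\ge k_0$
$$
\|q_k(A)v\|\le\varepsilon+\Big(\int|U(x)^kG(x)+U(y)^kG(y)|^2\,dm(x,y)\Big)^{1/2}.
$$
The measure $m''$ contributes at most $\varepsilon$ to the integral. On the graph of $\iota$ the integrand equals
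$$
|G|^2+|\tilde G|^2+2\operatorname{Re}\big((V/U)^k\,\tilde G\,\overline G\big).
$$
The first two terms add up to at most $a+\tilde a=1$. The $m'$-integral of the third tends to zero by Lemma 3.2. Hence $\limsup\|q_k(A)v\|\le\varepsilon+\sqrt{1+\varepsilon}$, whereas
$$
\lim\gamma^k|q_k(0)|\ge e^{-\varepsilon}\sqrt{1/C-\varepsilon}-\varepsilon .
$$
Dividing and letting $\varepsilon\to0$ proves (4.8). $\square$

## 5. Notes about disks and circular segments

We now evaluate or estimate $C(K)$ for the sets behind (1.3) and (1.2).

**Example 5.1.** Let $K$ be the disk with center $c$ and radius $\delta<|c|$, so that $\gamma=\delta/|c|$. Here $\sin\alpha_\sigma=\sin\alpha_\tau$. By the inscribed angle theorem, $\tau$ is uniformly distributed on $\Gamma$ and independent of $\sigma$.

Describe $\sigma$ and $\tau$ by their angles $t$ and $t'$, measured from the point nearest to the origin, and put $d(t)\equiv|1-\gamma e^{it}|^2$. Then $1+\varrho=(d(t)+d(t'))/d(t')$. Integration with respect to $t'$ gives
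$$
\log C(K)=\frac1{2\pi}\int_0^{2\pi}\frac{1-\gamma^2}{d(t)}\log\Big(b(t)+\sqrt{b(t)^2-\gamma^2}\Big)\,dt,\qquad b(t)\equiv1+\gamma^2-\gamma\cos t .
$$
Consequently $C(K)=2-\gamma^2+O(\gamma^4)$ as $\gamma\to0$, and $C(K)\to1$ as $\gamma\to1$. The disk with $c=3$ and $\delta=1$ contains the field of values of the Jordan block in [18], and numerical integration gives $C(K)\approx1.89$.

On the other hand, for $k\ge2$ let $T$ be the shift of order $k+1$ with weights $\sqrt2,1,\dots,1,\sqrt2$. It satisfies $r(T)=1$ and $\|T^k\|=2$; see [7, 9]. For $A=cI+\delta T$, the second inequality in (1.3), which goes back to Berger [3], is an equality. Thus $(1-z/c)^k$ solves the scalar problem on the disk, but for large $k$ it is not the best polynomial for the class of matrices with field of values in that disk.

**Example 5.2.** After rotation and scaling, the matrices in (1.2) have their field of values in
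$$
K_\beta\equiv\{z:|z|\le1,\ \operatorname{Re}z\ge\cos\beta\},
$$
and $\gamma=\rho_\beta$; see [4, 6]. The signed angle under which the straight side of $K_\beta$ is seen is a bounded harmonic function outside $K_\beta$. It equals $\pi$ on that side, $\beta-\pi$ on the circular arc, and $2\beta$ at the origin. The arc therefore has harmonic measure
$$
\eta=\frac{\pi-2\beta}{2\pi-\beta}<\frac12 .
$$
Let $a=\eta$ when $\sigma$ lies on the arc, and $a=1-\eta$ otherwise. No chord through the interior has both ends on the straight side, so $a+\tilde a\le1$. By (2.3),
$$
1<C(K_\beta)\le\eta^{-\eta}(1-\eta)^{-(1-\eta)} .
$$
As $\nu(A)/r(A)\to0$, the constant $2+\rho_\beta$ in (1.2) tends to $3$, while the exact asymptotic constant tends to $1$. For $\nu(A)/r(A)=0.01$ we have $2+\rho_\beta>2.99$ and $C(K_\beta)<1.03$. Note, however, that (1.2) holds in every step, whereas $C(K_\beta)$ describes the limit $k\to\infty$ for fixed $\beta$.

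## References

[1] J. Agler, Z. A. Lykova and N. J. Young, *On the operators with numerical range in an ellipse*, arXiv:2311.00680.

[2] G. Alpan, *Extremal polynomials on a Jordan arc*, J. Approx. Theory 276 (2022), 105708.

[3] C. A. Berger, *A strange dilation theorem*, Notices Amer. Math. Soc. 12 (1965), 590.

[4] B. Beckermann, *Image numérique, GMRES et polynômes de Faber*, C. R. Math. Acad. Sci. Paris 340 (2005), 855–860.

[5] B. Beckermann and M. Crouzeix, *Faber polynomials of matrices for non-convex sets*, arXiv:1310.1356. (The formula used in Lemma 2.1 goes back to [17].)

[6] B. Beckermann, S. A. Goreinov and E. E. Tyrtyshnikov, *Some remarks on the Elman estimate for GMRES*, SIAM J. Matrix Anal. Appl. 27 (2006), 772–778.

[7] D. Choi, *A proof of Crouzeix's conjecture for a class of matrices*, Linear Algebra Appl. 438 (2013), 3247–3257.

[8] B. Cole, K. Lewis and J. Wermer, *Pick conditions on a uniform algebra and von Neumann inequalities*, J. Funct. Anal. 107 (1992), 235–254.

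[9] M. J. Crabb, *The powers of an operator of numerical radius one*, Michigan Math. J. 18 (1971), 253–256.

[10] M. Crouzeix and C. Palencia, *The numerical range is a $(1+\sqrt2)$-spectral set*, SIAM J. Matrix Anal. Appl. 38 (2017), 649–655.

[11] B. Delyon and F. Delyon, *Generalization of von Neumann's spectral sets and integral representation of operators*, Bull. Soc. Math. France 127 (1999), 25–41.

[12] M. Eiermann and O. G. Ernst, *Geometric aspects of the theory of Krylov subspace methods*, Acta Numer. 10 (2001), 251–312.

[13] H. C. Elman, *Iterative methods for large, sparse, nonsymmetric systems of linear equations*, PhD thesis, Yale University, 1982.

[14] H. Helson and D. Lowdenslager, *Prediction theory and Fourier series in several variables*, Acta Math. 99 (1958), 165–202.

[15] S. Jin, *The numerical range is a 2-spectral set*, Preprints.org, 2026, doi:10.20944/preprints202607.1919.v4.

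[16] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[17] T. Kővari and Ch. Pommerenke, *On Faber polynomials and Faber expansions*, Math. Z. 99 (1967), 193–206.

[18] J. Liesen and P. Tichý, *The field of values bounds on ideal GMRES*, arXiv:1211.5969.

[19] E. Lorist and F. L. Schwenninger, *A solution to Crouzeix's conjecture*, arXiv:2608.03841.

[20] E. Miña-Díaz, O. Rubin and A. Wennman, *Norms of Chebyshev and Faber polynomials on curves with corners and cusps*, arXiv:2509.22588.

[21] Y. Saad and M. H. Schultz, *GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput. 7 (1986), 856–869.

[22] G. Starke, *Field-of-values analysis of preconditioned iterative methods for nonsymmetric elliptic problems*, Numer. Math. 78 (1997), 103–117.

[23] H. Widom, *Extremal polynomials associated with a system of curves in the complex plane*, Adv. Math. 3 (1969), 127–232.
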